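\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\rmS}{\mathrm{S}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Dhyp}{\mathrm{D}_{\mathrm{H}}}
\newcommand{\swapp}{\mathrm{SWAP}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{A short proof of the generalized quantum Slepian-Wolf theorem,\\ with a corrected sum rate}
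\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anshu, Jain and Warsi gave a one-shot achievable rate region for the task in which two senders transfer parts of a pure state to a receiver. All three parties hold side information, and each sender shares entanglement with the receiver. We give a short proof of their theorem. One inequality about the polar decomposition, proved by a one-line identity, supplies both the encoder and the decoders. No relative entropy inequality, Uhlmann's theorem or measurement lemma is needed.

We obtain their error bound, their two individual rate bounds, and the sum-rate bound that their argument establishes. The sum-rate bound they state is smaller by $\log(1/\eps_2)$ qubits, where $\eps_2$ is an error parameter. We show by an example that this smaller bound is false in general.
\end{abstract}

\section{Introduction}

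Slepian and Wolf \cite{SW73} showed that two separated observers of correlated classical sources can compress them at a total rate equal to the joint entropy. Abeyesinghe, Devetak, Hayden and Winter \cite{ADHW09} treated quantum sources in the asymptotic and i.i.d.\ setting, using time-sharing. Anshu, Jain and Warsi \cite{AJW18a} proved a one-shot result that allows side information at every party, and so also covers quantum state redistribution \cite{DY08}. They studied two tasks. In both, Charlie may share entanglement with Alice and, separately, with Bob.

\medskip
\noindent{\bf Task 1:} A pure state $\Psi$ is divided among Alice $(AM)$, Bob $(BN)$, Charlie $(C)$ and Reference $(R)$. Alice and Bob each send one message to Charlie. Afterwards Charlie should hold $CMN$, and the joint state should still be close to $\Psi$.

\medskip
\noindent{\bf Task 2:} This is the reverse transfer. Charlie starts with $CMN$, and delivers $M$ to Alice and $N$ to Bob with one message to each.

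\medskip
The proof in \cite{AJW18a} joins two separate arguments, as in \cite{AJW18b}. The first is a tripartite form of the convex-split lemma \cite{ADJ17}, followed by Uhlmann's theorem. That lemma uses an identity for the relative entropy of a mixture, data processing, operator monotonicity of the logarithm and a Pinsker-type inequality. The second argument is position-based decoding \cite{AJW19}. It uses the Hayashi-Nagaoka inequality \cite{HN03}, an operator union bound and a coherent gentle measurement lemma.

Both arguments have since been improved. Gour \cite{Gou25}, and then Shteyner, Gangwar and Gour \cite{SGG26}, derived convex splitting over one family of registers from exact second-moment identities. Wilde \cite{Wil26} derived it from binary hypothesis testing. Cheng \cite{Che23} found a simpler substitute for the Hayashi-Nagaoka inequality. Building on \cite{CGB23,CW23}, Sen \cite{Sen24} gave a rate region for the present problem in which each term is smoothed separately; we do not reprove that variant. A proof assembled from these tools still needs a distance bound for mixed states, Uhlmann's theorem, an error bound for a measurement, and a step that makes the measurement coherent.

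\medskip
\noindent{\bf Our Results:} We prove the main result of \cite{AJW18a} (Theorems 1 and 2, there and here) without any of these four ingredients. The proof covers all finite-dimensional states and gives the same error $\eps_1+5\eps_2+2\sqrt{\delta}$. We also give a short derivation of the asymptotic and i.i.d.\ region which, as in \cite{AJW18a}, assumes that $C$ is trivial.

One term in our statement differs from the printed one. The bound on twice the sum rate in \cite{AJW18a} contains $\log\frac{1}{\eps_2^2\delta}$, while ours contains $\log\frac{1}{\eps_2^4\delta}$. The proof in \cite{AJW18a} also needs the larger term: each of its parameters $r_A,r_B$ loses $2\log\frac1{\eps_2}$, and both enter the joint convex-split condition. The printed region is achievable if a larger error is allowed (Remark \ref{rem:printed}).

\medskip
\noindent{\bf Converse bounds:} No proof can avoid this correction. For $\eps_1=\eps_2=\sqrt\delta=\eps$, the printed term is $4\log\frac1\eps$ and ours is $6\log\frac1\eps$. We construct states on which every coefficient below $6$ fails for small $\eps$, however much entanglement Charlie shares with each sender (Corollary \ref{cor:six}). The achievability proof does not depend on this example.

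\medskip
\noindent{\bf Techniques:} Suppose a party wants to turn a shared vector $u$ into a vector $v$. Lemma \ref{lem:polar} says that it suffices to find a local \emph{linear} map $T$, of any norm, with $Tu\approx v$ and $T^\dagger v\approx u$. For each party we write down the obvious $T$ and compute these two errors. We never normalize $T$, so no square root of a sum of operators has to be estimated.

The layout of the protocol and its time reversal are taken from \cite{AJW18a}. The count in Claim \ref{claim:charlie} is the familiar second-moment calculation; see \cite{Gou25,SGG26} for one index and \cite{Sen24} for several. The polar decomposition is known to underlie both Uhlmann's theorem and the square-root measurement \cite{EF01}. The proof of Lemma \ref{lem:polar} resembles perturbation arguments for the polar factor \cite{Li95}, and we claim no priority for it as a matrix inequality. Our contribution is to use it, in this form, for every approximate step of the protocol.

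\subsection*{Organization}
Section \ref{sec:prelim} fixes notation and proves the lemma. Section \ref{sec:main} proves the main result. Section \ref{sec:iid} treats the asymptotic and i.i.d.\ setting. Section \ref{sec:converse} and Appendix \ref{app:design} show that the correction is necessary.

\section{Quantum information theory}
\label{sec:prelim}

All registers are finite dimensional, and $|X|$ is the dimension of $X$. Logarithms are in base $2$, inverses are taken on the support, and $[n]=\{1,\ldots,n\}$. We often write a vector $\ket v$ as $v$, and $v_X$ then denotes the marginal of $\ketbra v$ on $X$. Identity factors are suppressed. We set $\pi_X=\id_X/|X|$ and $\ket\Gamma_{XX'}=|X|^{-1/2}\sum_i\ket i\ket i$.

For states $\rho,\sigma$ we use the following quantities.
\begin{enumerate}
\item {\bf Fidelity and purified distance.} $\F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $\Pur(\rho,\sigma)=\sqrt{1-\F^2(\rho,\sigma)}$.
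\item {\bf Max-relative entropy.} $\Dmax(\rho\|\sigma)=\inf\{\lambda:\rho\preceq2^\lambda\sigma\}$.
\item {\bf Hypothesis testing relative entropy.}
$$\Dhyp^\eps(\rho\|\sigma)=-\log\min\{\Tr(\Pi\sigma):0\preceq\Pi\preceq\id,\ \Tr(\Pi\rho)\ge1-\eps\}.$$
\item {\bf Entropies.} $\rmS(X)$ is the von Neumann entropy, and $\rmS(X|Y)=\rmS(XY)-\rmS(Y)$. Further, $\MI(X:Y)=\rmS(X)-\rmS(X|Y)$ and $\MI(X:Y:Z)=\rmS(X)+\rmS(Y)+\rmS(Z)-\rmS(XYZ)$.
\end{enumerate}

\begin{fact}[see \cite{Tom16}]
\label{fact:pur}
The purified distance is a metric. It is preserved by isometries and does not increase under partial trace. For unit vectors, $\Pur(u,v)\le\|u-v\|$.
\end{fact}

\begin{fact}
\label{fact:moment}
If states $\rho,\nu$ satisfy $\rho\preceq c\,\nu$, then $\Tr(\rho\nu^{-1}\rho)\le c$.
\end{fact}
\begin{proof}
The trace is at most $\|\rho^{1/2}\nu^{-1}\rho^{1/2}\|=\|\nu^{-1/2}\rho\,\nu^{-1/2}\|\le c$.
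\end{proof}

\begin{fact}[Coherent superdense coding, \cite{BW92,Har04}]
\label{fact:dense}
Two parties who share $\Gamma$ of local dimension $D$ can implement $\ket a\mapsto\ket a_{\rm sender}\ket a_{\rm receiver}$, for $a\in[D^2]$, by one local unitary and one message of dimension $D$.
\end{fact}
\begin{proof}
Controlled on $a$, the sender applies the $a$-th generalized Pauli operator to his half of $\Gamma$, and sends that half. The $D^2$ resulting vectors are orthonormal, and we name them $\ket a_{\rm receiver}$.
\end{proof}

The next lemma is our main tool.

\begin{lemma}
\label{lem:polar}
Let $T$ be a linear map from a register $X$ to a register $Y$, with $|X|\le|Y|$. There is an isometry $V:X\to Y$ such that, for every register $Z$ and all vectors $u$ on $XZ$ and $v$ on $YZ$,
$$\|Vu-v\|\le\|Tu-v\|+\|T^\dagger v-u\|.$$
\end{lemma}
\begin{proof}
Take a polar decomposition $T=V|T|$ with $V$ an isometry. Then $VT^\dagger V=T$, so
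$$(\id+VT^\dagger)(Vu-v)=(Tu-v)-V(T^\dagger v-u).$$
Since $VT^\dagger=V|T|V^\dagger\succeq0$, the left side has norm at least $\|Vu-v\|$.
\end{proof}

\section{Achievable rate region for distributed compression with side information}
\label{sec:main}

A protocol for either task starts from $\Psi\otimes\theta_1\otimes\theta_2$. Here $\theta_1$ is shared by Alice and Charlie, $\theta_2$ is shared by Bob and Charlie, and both may include local ancillas. The sending side acts locally, the two messages are sent, and the receiving side acts locally. The \emph{rate} of a message is the logarithm of its dimension, so $2^R$ is a positive integer for every one-shot rate $R$. The \emph{error} is the purified distance between $\Psi$ and the final state on $RABCMN$.

Fix a pure state $\Psi_{RABCMN}$ and $\eps_1,\eps_2,\delta\in(0,1)$ with $\eps_1+5\eps_2+2\sqrt\delta<1$. Let $\sigma_M$, $\omega_N$ and $\Psi'_{RABCMN}$ be any states with
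$$\Pur(\Psi',\Psi)\le\eps_1,\qquad\Psi'_{RAB}\preceq2^\delta\Psi_{RAB}.$$
Define
\begin{align*}
m_A&=\Dmax(\Psi'_{RABM}\|\Psi_{RAB}\otimes\sigma_M),&h_A&=\Dhyp^{\eps_2^2}(\Psi_{AM}\|\Psi_A\otimes\sigma_M),\\
m_B&=\Dmax(\Psi'_{RABN}\|\Psi_{RAB}\otimes\omega_N),&h_B&=\Dhyp^{\eps_2^2}(\Psi_{BN}\|\Psi_B\otimes\omega_N),\\
m_{AB}&=\Dmax(\Psi'_{RABMN}\|\Psi_{RAB}\otimes\sigma_M\otimes\omega_N).
\end{align*}
Call a rate pair $(R_A,R_B)$ \emph{admissible} if, for some such $\Psi',\sigma,\omega$ with $m_{AB}$ finite,\footnote{Then $h_A$ and $h_B$ are finite too. A test that never accepts $\Psi_A\otimes\sigma_M$ never accepts $\Psi'$, so it accepts $\Psi$ with probability at most $\eps_1<1-\eps_2^2$.}
\begin{equation}
\label{eq:region}
\begin{aligned}
R_A&\ge\frac12\Big(m_A-h_A+\log\frac1{\eps_2^2\delta}\Big),\\
R_B&\ge\frac12\Big(m_B-h_B+\log\frac1{\eps_2^2\delta}\Big),\\
R_A+R_B&\ge\frac12\Big(m_{AB}-h_A-h_B+\log\frac1{\eps_2^4\delta}\Big).
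\end{aligned}
\end{equation}

\subsection*{Main result: Achievable rate region for Task 2}

\begin{theorem}
\label{thm:task2}
For every admissible pair $(R_A,R_B)$ there is a protocol for Task 2 in which Charlie sends $R_A$ qubits to Alice and $R_B$ qubits to Bob. All its local operations are unitary, and its final global state $\ket\Phi$ satisfies
$$\Pur(\Phi,\Psi\otimes\theta_1'\otimes\theta_2')\le\eps_1+5\eps_2+2\sqrt\delta$$
for a pure state $\theta_1'$ of Alice and Charlie and a pure state $\theta_2'$ of Bob and Charlie.
\end{theorem}

\begin{proof}
{\bf 1. Registers and states:} We may assume that $\Psi'$ is pure. Indeed, purify it with a register $G$. Then $(\bra\Psi\otimes\id_G)\ket{\Psi'}=\F(\Psi,\Psi')\ket g$ for a unit vector $g$. Give Charlie the ancilla $g$, and rename $CG$ as $C$ and $\Psi\otimes g$ as $\Psi$. This changes neither $\Pur(\Psi,\Psi')$ nor any quantity in \eqref{eq:region}.

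Put $\ell_A=\lceil\eps_2^22^{h_A}\rceil$ and $\ell_B=\lceil\eps_2^22^{h_B}\rceil$. Let $j=(j_1,j_2)$ range over $\cJ=[4^{R_A}]\times[\ell_A]$, and let $k=(k_1,k_2)$ range over $\cK=[4^{R_B}]\times[\ell_B]$. By \eqref{eq:region},
\begin{equation}
\label{eq:sizes}
\frac{2^{m_A}}{|\cJ|}\le\delta,\qquad\frac{2^{m_B}}{|\cK|}\le\delta,\qquad\frac{2^{m_{AB}}}{|\cJ||\cK|}\le\delta.
\end{equation}
Call Charlie's input registers $\tilde M,\tilde N$, and keep the names $M,N$ for the outputs. With purifications $\ket\sigma,\ket\omega$ of $\sigma,\omega$, define
\begin{align*}
\ket\xi&=\ket\Psi_{RABC\tilde M\tilde N}\otimes\bigotimes_{j\in\cJ}\ket\sigma_{M_jM_j'}\otimes\bigotimes_{k\in\cK}\ket\omega_{N_kN_k'},\\
\ket{\xi_{jk}}&=\swapp_{\tilde M,M_j}\,\swapp_{\tilde N,N_k}\ket\xi,\\
\ket\mu&=\frac1{\sqrt{|\cJ||\cK|}}\sum_{j,k}\ket j_J\ket k_K\ket{\xi_{jk}}.
\end{align*}
Alice holds all $M_j$ and Bob holds all $N_k$. Charlie holds $J$, $K$ and all $M_j'$, $N_k'$. Define $\mu'$ like $\mu$, with $\Psi'$ in place of $\Psi$. Then $\langle\mu|\mu'\rangle=\langle\Psi|\Psi'\rangle$, so $\Pur(\mu,\mu')\le\eps_1$.

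Three more vectors record what Alice and Bob learn about $j$ and $k$. Appending $\ket{j_1}_{J_1'}\ket{k_1}_{K_1'}$ to the $(j,k)$ term of $\mu$ gives $\mu^{(1)}$. Appending $\ket{j_2}_{J_2'}$ as well gives $\mu^{(2)}$, and then appending $\ket{k_2}_{K_2'}$ gives $\mu^{(3)}$. Alice holds $J_1'J_2'$ and Bob holds $K_1'K_2'$.

\medskip
\noindent{\bf 2. The protocol:} The parties start with $\xi$ and the entanglement needed for Fact \ref{fact:dense}.
\begin{enumerate}
\item Charlie applies the isometry $V_C$ of Claim \ref{claim:charlie}, which takes $\xi$ close to $\mu'$.
\item Using Fact \ref{fact:dense}, he copies $j_1$ to Alice with $R_A$ qubits and $k_1$ to Bob with $R_B$ qubits. This takes $\mu$ exactly to $\mu^{(1)}$.
\item Alice and Bob apply the isometries $V_A,V_B$ of Claim \ref{claim:alice}, which take $\mu^{(1)}$ close to $\mu^{(3)}$.
\item Controlled on her copy of $j$, Alice swaps $M_j$ with a register $M$ prepared in $\ket0$. Bob does the same with $N_k$ and $N$.
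\end{enumerate}
The last step takes $\mu^{(3)}$ exactly to $\ket\Psi_{RABCMN}\ket{\theta_1'}\ket{\theta_2'}$, where
$$\ket{\theta_1'}=\frac1{\sqrt{|\cJ|}}\sum_j\ket j_J\ket j_{J_1'J_2'}\ket0_{M_j}\ket\sigma_{\tilde MM_j'}\otimes\bigotimes_{i\ne j}\ket\sigma_{M_iM_i'}$$
and $\theta_2'$ is analogous. Each of $V_C,V_A,V_B$ only adds registers. Each is therefore implemented by a unitary, once those registers are included in $\theta_1,\theta_2$ in the state $\ket0$.

\medskip
\noindent{\bf 3. Error analysis:} By Fact \ref{fact:pur} and the two claims below,
\begin{align*}
\Pur(\Phi,\Psi\otimes\theta_1'\otimes\theta_2')&\le\|V_C\xi-\mu'\|+\Pur(\mu',\mu)+\|V_A\mu^{(1)}-\mu^{(2)}\|+\|V_B\mu^{(2)}-\mu^{(3)}\|\\
&\le2\sqrt\delta+\eps_1+2(1+\sqrt2)\eps_2,
\end{align*}
and $2(1+\sqrt2)<5$.

\medskip
\noindent{\bf 4. The three isometries:} All three come from Lemma \ref{lem:polar}.

\begin{claim}
\label{claim:charlie}
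Charlie has an isometry $V_C$ with $\|V_C\xi-\mu'\|\le2\sqrt\delta$.
\end{claim}
\begin{proof}
On the registers that Charlie does not hold, the marginals of $\xi$ and $\mu'$ are
$$\Omega=\Psi_{RAB}\otimes\sigma^{\otimes|\cJ|}\otimes\omega^{\otimes|\cK|}\qquad\text{and}\qquad\tau=\frac1{|\cJ||\cK|}\sum_{j,k}\tau_{jk}.$$
Here $\tau_{jk}$ is $\Psi'_{RABM_jN_k}$, tensored with $\sigma$ or $\omega$ on every other register. Since $\tau_{jk}\preceq2^{m_{AB}}\Omega$, all these operators are supported within the support of $\Omega$. So we can write
$$\ket\xi=\sum_a\sqrt{\lambda_a}\ket a\ket{e_a},\qquad\ket{\mu'}=\sum_a\ket a\ket{v_a},$$
where the first sum is a Schmidt decomposition with $\lambda_a>0$, and the second factors are Charlie's.

Let $T=\sum_a\lambda_a^{-1/2}\ket{v_a}\bra{e_a}$. Then $T\xi=\mu'$, and hence $\bra\xi T^\dagger\ket{\mu'}=1$. Using $\langle v_b|v_a\rangle=\bra a\tau\ket b$,
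$$\|T^\dagger\mu'-\xi\|^2=\|T^\dagger\mu'\|^2-1=\sum_{a,b}\frac{|\langle v_b|v_a\rangle|^2}{\lambda_b}-1=\Tr(\tau\Omega^{-1}\tau)-1.$$

Consider one term $\Tr(\tau_{jk}\Omega^{-1}\tau_{j'k'})$ and one register $M_i$. Unless $i=j=j'$, one of the outer operators has the tensor factor $\sigma_{M_i}$. This factor cancels $\sigma_{M_i}^{-1}$, and $M_i$ is then traced out of the other outer operator. The same holds for Bob's registers. The term therefore equals $\Tr(\rho\nu^{-1}\rho)$, where $\rho$ and $\nu$ are the marginals of $\Psi'_{RABMN}$ and $\Psi_{RAB}\otimes\sigma_M\otimes\omega_N$ on $RAB$, together with $M$ if $j=j'$ and with $N$ if $k=k'$. Apply Fact \ref{fact:moment} in each of the four cases and average. With \eqref{eq:sizes} and $2^\delta\le1+\delta$, this gives
$$\Tr(\tau\Omega^{-1}\tau)\le2^\delta+\frac{2^{m_A}}{|\cJ|}+\frac{2^{m_B}}{|\cK|}+\frac{2^{m_{AB}}}{|\cJ||\cK|}\le1+4\delta.$$
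Lemma \ref{lem:polar} now yields $V_C$.
\end{proof}

\begin{claim}
\label{claim:alice}
Alice and Bob have isometries $V_A$ and $V_B$ such that $\|V_A\mu^{(1)}-\mu^{(2)}\|$ and $\|V_B\mu^{(2)}-\mu^{(3)}\|$ are at most $(1+\sqrt2)\eps_2$.
\end{claim}
\begin{proof}
Let $\Pi_i$ be the optimal test in the definition of $h_A$, acting on $AM_i$. The marginal of $\xi_{jk}$ on $AM_i$ is $\Psi_{AM}$ if $i=j$, and $\Psi_A\otimes\sigma_M$ otherwise. Since $X^2\preceq X$ whenever $0\preceq X\preceq\id$,
$$\|(\id-\Pi_j)\xi_{jk}\|^2\le\eps_2^2,\qquad\|\Pi_i\xi_{jk}\|^2\le2^{-h_A}\quad(i\ne j).$$
Let
$$T=\sum_{i=(i_1,i_2)\in\cJ}\ketbra{i_1}_{J_1'}\otimes\ket{i_2}_{J_2'}\otimes\Pi_i.$$
Terms with different $(j,k)$ remain orthogonal, because $T$ does not act on $JK$. Averaging uniformly over $(j,k)$,
\begin{align*}
\|T^\dagger\mu^{(2)}-\mu^{(1)}\|^2&=\E_{j,k}\|(\id-\Pi_j)\xi_{jk}\|^2\le\eps_2^2,\\
\|T\mu^{(1)}-\mu^{(2)}\|^2&=\E_{j,k}\Big(\|(\id-\Pi_j)\xi_{jk}\|^2+\sum_{i_2\ne j_2}\|\Pi_{(j_1,i_2)}\xi_{jk}\|^2\Big)\\
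&\le\eps_2^2+(\ell_A-1)2^{-h_A}\le2\eps_2^2.
\end{align*}
Lemma \ref{lem:polar} yields $V_A$. The same calculation with Bob's test yields $V_B$.
\end{proof}

With both claims established, the theorem follows.
\end{proof}

\subsection*{Achievable rate region for Task 1}

\begin{theorem}
\label{thm:task1}
For every admissible pair $(R_A,R_B)$ there is a protocol for Task 1 with error at most $\eps_1+5\eps_2+2\sqrt\delta$, in which Alice sends $R_A$ qubits and Bob sends $R_B$ qubits.
\end{theorem}
\begin{proof}
The protocol of Theorem \ref{thm:task2} implements a unitary $U$. Share $\theta_1'\otimes\theta_2'$ and run it backwards: Alice and Bob invert their unitaries and return the message registers, and Charlie inverts his unitary. The result satisfies
$$\Pur\big(U^\dagger(\Psi\otimes\theta_1'\otimes\theta_2'),\ \Psi\otimes\theta_1\otimes\theta_2\big)=\Pur(\Psi\otimes\theta_1'\otimes\theta_2',\ \Phi).$$
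Now trace out the entanglement registers.
\end{proof}

\begin{remark}
\label{rem:printed}
Suppose the last line of \eqref{eq:region} holds only with $\log\frac1{\eps_2^2\delta}$, as printed in \cite{AJW18a}. Put $t=(\eps_2^2\delta)^{1/3}$, and take $\ell_A=\lceil t2^{h_A}\rceil$ and $\ell_B=\lceil t2^{h_B}\rceil$. The three ratios in \eqref{eq:sizes} are then at most $t$, so the two claims hold with bounds $\sqrt{\delta+3t}$ and $\eps_2+\sqrt{\eps_2^2+t}$. The printed region is thus achievable for both tasks with error at most $\eps_1+4\eps_2+\sqrt\delta+4(\eps_2^2\delta)^{1/6}$.
\end{remark}

\section{Achievable rate region in the asymptotic and i.i.d.\ setting}
\label{sec:iid}

The following lemma takes the place of \cite[Theorem 4]{AJW18a}. Its proof is the standard typical projection of a tripartite pure state, as in \cite{HOW07}.

\begin{lemma}
\label{lem:typical}
Let $\rho_{ZMN}$ be pure and let $\eta>0$. For all large $n$ there is a pure state $\psi$ on $Z^nM^nN^n$, and a number $p_n\to1$, such that $\Pur(\psi,\rho^{\otimes n})=\sqrt{1-p_n}$ and
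\begin{align*}
p_n\,\psi_{Z^n}&\preceq\rho_Z^{\otimes n},\\
p_n\,\psi_{Z^nM^n}&\preceq2^{n(\MI(Z:M)+3\eta)}(\rho_Z\otimes\rho_M)^{\otimes n},\\
p_n\,\psi_{Z^nN^n}&\preceq2^{n(\MI(Z:N)+3\eta)}(\rho_Z\otimes\rho_N)^{\otimes n},\\
\psi_{Z^nM^nN^n}&\preceq2^{n(\MI(Z:M:N)+3\eta)}(\rho_Z\otimes\rho_M\otimes\rho_N)^{\otimes n}.
\end{align*}
\end{lemma}
\begin{proof}
For $X\in\{Z,M,N\}$, let $\Pi_X$ project onto the eigenspaces of $\rho_X^{\otimes n}$ with eigenvalues between $2^{-n(\rmS(X)+\eta)}$ and $2^{-n(\rmS(X)-\eta)}$. Define the unit vector $\psi$ by
$$\sqrt{p_n}\ket\psi=(\Pi_Z\otimes\Pi_M\otimes\Pi_N)\ket\rho^{\otimes n}.$$
Its overlap with $\ket\rho^{\otimes n}$ is $\sqrt{p_n}$, and $p_n\to1$ by the law of large numbers and a union bound. Projecting registers that are traced out can only decrease a marginal. Hence
$$p_n\psi_{X^n}\preceq\Pi_X\rho_X^{\otimes n}\Pi_X,\qquad\text{and also}\qquad\Pi_X\preceq2^{n(\rmS(X)+\eta)}\rho_X^{\otimes n}.$$
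This gives the first inequality. It also gives the last, since $\ketbra\psi\preceq\Pi_Z\otimes\Pi_M\otimes\Pi_N$. As $\psi$ is pure, $\psi_{Z^nM^n}$ and $\psi_{N^n}$ have the same largest eigenvalue, so
$$p_n\psi_{Z^nM^n}\preceq2^{-n(\rmS(N)-\eta)}\,\Pi_Z\otimes\Pi_M.$$
The second inequality follows from $\MI(Z:M)=\rmS(Z)+\rmS(M)-\rmS(N)$, and the third is symmetric.
\end{proof}

\begin{corollary}
Let $C$ be trivial, and let $r_A,r_B\ge0$ satisfy
\begin{align*}
2r_A&>\MI(RAB:M)_\Psi-\MI(A:M)_\Psi,\\
2r_B&>\MI(RAB:N)_\Psi-\MI(B:N)_\Psi,\\
2(r_A+r_B)&>\MI(RAB:M:N)_\Psi-\MI(A:M)_\Psi-\MI(B:N)_\Psi.
\end{align*}
Then both tasks can be performed on $\Psi^{\otimes n}$ with messages of $\lceil nr_A\rceil$ and $\lceil nr_B\rceil$ qubits, and with error tending to $0$.
\end{corollary}
\begin{proof}
Fix small $\eps_1,\eps_2,\delta,\eta>0$. Take $\Psi'$ from Lemma \ref{lem:typical} with $Z=RAB$, and put $\sigma=\Psi_M^{\otimes n}$, $\omega=\Psi_N^{\otimes n}$. The direct part of the quantum Stein's lemma \cite{HP91} gives $h_A\ge n(\MI(A:M)-\eta)$ and $h_B\ge n(\MI(B:N)-\eta)$ for large $n$. If $\eta$ is small enough, the pair is admissible for all large $n$. Theorems \ref{thm:task2} and \ref{thm:task1} apply, and $\eps_1,\eps_2,\delta$ were arbitrary.
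\end{proof}

\section{Converse bound}
\label{sec:converse}

We now show that the sum rate printed in \cite{AJW18a} cannot be achieved with the stated error. The example builds on a known effect: at constant error, a pure state can be sent by someone who knows it \cite{HHL04}, or be randomized \cite{HLSW04}, at half the usual cost. We arrange three such savings and show that all three disappear at error $o(d^{-1/2})$.

Let $d$ be a power of $2$. The vectors $\phi_x\in\mathbb C^d$ of a complete set of mutually unbiased bases satisfy \cite{KR05}
\begin{equation}
\label{eq:design}
\E_x\ketbra{\phi_x}^{\otimes2}=\frac{\id+\swapp}{d(d+1)}.
\end{equation}
So do their complex conjugates $\bar\phi_x$. Let $\{\chi_w\}_{w\in[d^4]}$ be an orthonormal basis of maximally entangled vectors of $\mathbb C^{d^2}\otimes\mathbb C^{d^2}$. With $M=M_0M_1M_2$ and $N=N_0N_1$, define
$$\ket{\Psi^{(d)}}\propto\sum_{w,x,y,z}\ket{wxyz}_R\ket y_A\ket z_B\ket{wx}_C\ket{\chi_w}_{M_0N_0}\ket{\phi_x}_{M_1}\ket{\phi_y}_{M_2}\ket{\phi_z}_{N_1}.$$

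\begin{theorem}
\label{thm:converse}
As $d\to\infty$, any sequence of protocols for Task 1 on $\Psi^{(d)}$ with error $o(d^{-1/2})$ has $R_A+R_B\ge(5-o(1))\log d$.
\end{theorem}

\begin{corollary}
\label{cor:six}
Let $c<6$, and restrict to $\eps_1=\eps_2=\sqrt\delta=\eps$. Theorems \ref{thm:task2} and \ref{thm:task1} become false if the term $\log\frac1{\eps_2^4\delta}=6\log\frac1\eps$ in \eqref{eq:region} is replaced by $c\log\frac1\eps$. In particular, they are false with $\log\frac1{\eps_2^2\delta}$ in its place.
\end{corollary}
\begin{proof}
Take $\Psi'=\Psi=\Psi^{(d)}$, $\sigma=\pi_M$ and $\omega=\pi_N$. The state is a product of four factors, one for each label. In units of $\log d$, the factors $w,x,y,z$ contribute at most
$$(0,0,4),\qquad(1,0,1),\qquad(2,0,2),\qquad(0,2,2)$$
to $(m_A,m_B,m_{AB})$. For $w$ and $x$, this is because tracing out $C$ makes the label classical, and $\chi_w$ has maximally mixed marginals. For $y$ and $z$, it is the general bound $\rho_{XY}\preceq|Y|^2\rho_X\otimes\pi_Y$, obtained by averaging over generalized Pauli operators on $Y$. The test $\sum_y\ketbra y_A\otimes\ketbra{\phi_y}_{M_2}$ shows $h_A\ge\log d$, and likewise $h_B\ge\log d$.

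Choose $s\in(\frac12,\frac34)$ with $cs<3$, and let $\eps=d^{-s}$. The modified conditions hold as soon as
$$2R_A,\ 2R_B\ge(2+4s)\log d\qquad\text{and}\qquad2(R_A+R_B)\ge(7+cs)\log d.$$
They are met by $R_A=R_B=\lceil r\log d\rceil$ for some constant $r<5/2$. The promised error is $8\eps=o(d^{-1/2})$, which contradicts Theorem \ref{thm:converse}. This refutes the modified Theorem \ref{thm:task1}, and hence the modified Theorem \ref{thm:task2}, which implies it.
\end{proof}

For a vector $v$ that includes a $d$-dimensional register $X$, write $v[x]=\sqrt d\,\bra{\bar\phi_x}_Xv$. Then $\E_x\|v[x]\|^2=\|v\|^2$ and $\Gamma[x]=\phi_x$. We use $[y]$ and $[z]$ in the same way for registers $Y$ and $Z$. The next lemma is proved in Appendix \ref{app:design}.

\begin{lemma}
\label{lem:design}
Let $v$ be a vector on $XGH$ and let $\rho_G$ be a state. For each $x$, let $V_x:H\to H'$ be an isometry and let $u_x$ be a purification of $\rho_G$ on $GH'$. If $\E_x\|V_xv[x]-u_x\|^2\le\eta^2$, then
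$$\|v_{XG}-\pi_X\otimes\rho_G\|_1\le2\sqrt{d+1}\,\eta+(2d+1)\eta^2.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
{\bf 1. Purifying the protocol:} We may take $\theta_1,\theta_2$ to be pure, by giving their purifications to Charlie. Let $F_A,F_B$ be his shares and $F_A',F_B'$ those of the senders. Let $Q_A,Q_B$ be the messages. Dilate the three local operations to isometries with environments $E_A,E_B,E_C$. Write $E=E_AE_B$, $F=F_AF_B$ and $Q=Q_AQ_B$.

Since $\Psi^{(d)}$ is pure, the final vector is within distance $\eta$ of $\Psi^{(d)}\otimes\theta$ for some unit vector $\theta$ on $EE_C$, where $\eta$ is $\sqrt2$ times the error. Thus $\eta=o(d^{-1/2})$.

Expand both vectors in the basis of $R$. In the term $(w,x,y,z)$, fix the inputs $\ket y\ket{\phi_y}$, $\ket z\ket{\phi_z}$ and $\ket{wx}$ in the isometries of Alice, Bob and Charlie. Follow these isometries by local unitaries that take $\ket y_A$, $\ket z_B$ and $\ket{wx}_C\ket{\chi_w}\ket{\phi_x}$ to fixed vectors, and absorb those registers into the environments. We obtain isometries
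$$U_y:M_0M_1F_A'\to E_AQ_A,\qquad U_z':N_0F_B'\to E_BQ_B,\qquad V_{wx}:QF\to M_2N_1E_C$$
with
\begin{equation}
\label{eq:branches}
\E_{w,x,y,z}\big\|V_{wx}(U_y\otimes U_z')(\chi_w\otimes\phi_x\otimes\theta_1\otimes\theta_2)-\phi_y\otimes\phi_z\otimes\theta\big\|^2\le\eta^2.
\end{equation}

\noindent{\bf 2. Entangled inputs:} Introduce registers $X$, $W=W_AW_B$ and $W'$, and put
\begin{align*}
a_y&=U_y\ket\Gamma_{W_AM_0}\ket\Gamma_{XM_1}\ket{\theta_1},&b_z&=U_z'\ket\Gamma_{W_BN_0}\ket{\theta_2},\\
\Delta&=\sum_w\ketbra{\bar\chi_w}_W\otimes\ket w_{W'},&V_x&=\sum_w\ketbra w_{W'}\otimes V_{wx}.
\end{align*}
The maps $\Delta$ and $V_x$ are isometries. Let $\Theta=\theta\otimes d^{-2}\sum_w\ket{\bar\chi_w}_W\ket w_{W'}$. Since $\ket\Gamma_{W_AM_0}\ket\Gamma_{W_BN_0}=d^{-2}\sum_w\ket{\bar\chi_w}\ket{\chi_w}$, inequality \eqref{eq:branches} reads
\begin{equation}
\label{eq:entangled}
\E_{x,y,z}\big\|V_x\Delta(a_y\otimes b_z)[x]-\phi_y\otimes\phi_z\otimes\Theta\big\|^2\le\eta^2.
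\end{equation}

\noindent{\bf 3. Keeping the linear part:} On functions of $y$, let $\cL$ be the orthogonal projection onto the span of the $d$ coordinates of $\phi_y$. Applied entrywise, it takes $a_y$ to $\alpha[y]$ for some vector $\alpha$ with an additional register $Y$. Likewise $b_z$ goes to $\beta[z]$. Both $\alpha$ and $\beta$ have norm at most $1$.

The projection $\cL\otimes\cL$ fixes the second term in \eqref{eq:entangled}. It replaces $a_y\otimes b_z$ by $\alpha[y]\otimes\beta[z]$ in the first term, whose mean squared norm drops from $1$ to $\|\alpha\|^2\|\beta\|^2$. By Pythagoras' theorem,
\begin{equation}
\label{eq:linear}
1-\|\alpha\|^2\|\beta\|^2+\E_x\big\|V_x\Delta(\alpha\otimes\beta)[x]-\ket\Gamma_{YM_2}\ket\Gamma_{ZN_1}\ket\Theta\big\|^2\le\eta^2.
\end{equation}
In particular, $\E_y\|\alpha[y]-a_y\|^2=1-\|\alpha\|^2\le\eta^2$, and similarly for $\beta$.

Let $L=WXYZ$, so that $|L|=d^7$. Let $\gamma$ be $\alpha\otimes\beta$ normalized, a pure state on $LEQF$. Every $a_y$ purifies $\pi_{W_AX}\otimes(\theta_1)_{F_A}$, and every $b_z$ purifies $\pi_{W_B}\otimes(\theta_2)_{F_B}$. Applying Lemma \ref{lem:design} to $\alpha$ and to $\beta$ gives
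$$\|\gamma_{LF}-\pi_L\otimes(\theta_1)_{F_A}\otimes(\theta_2)_{F_B}\|_1=o(1).$$
Applying it to \eqref{eq:linear}, with $v=\Delta(\alpha\otimes\beta)$, $G=WYZE$ and $H=W'QF$, gives
$$\|(\Delta\gamma)_{LE}-\pi_L\otimes\theta_E\|_1=o(1).$$

\noindent{\bf 4. Counting entropy:} By the Alicki-Fannes inequality \cite{AF04}, a change of $\kappa\le1$ in trace norm changes the entropy of $L$ conditioned on any register by at most $4\kappa\log|L|+2$. So both $\rmS(L|F)_\gamma$ and $\rmS(L|E)_{\Delta\gamma}$ are at least $(7-o(1))\log d$. The Araki-Lieb inequality gives
$$\rmS(LE)_{\Delta\gamma}\le\rmS(LEW')_{\Delta\gamma}+\log|W'|=\rmS(LE)_\gamma+4\log d,$$
and hence $\rmS(L|E)_\gamma\ge(3-o(1))\log d$. Purity of $\gamma$ and subadditivity now yield
\begin{align*}
(10-o(1))\log d&\le\rmS(L|E)_\gamma+\rmS(L|F)_\gamma\\
&=\rmS(QF)_\gamma-\rmS(E)_\gamma+\rmS(QE)_\gamma-\rmS(F)_\gamma\le2\log|Q|.
\end{align*}
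Since $\log|Q|=R_A+R_B$, the theorem follows.
\end{proof}

\subsection*{Conclusion}

The encoder and the decoders in the generalized quantum Slepian-Wolf protocol come from one construction: choose a natural linear map, test it and its adjoint on the two relevant vectors, and take its polar factor. This proves the theorem of \cite{AJW18a} with the corrected sum rate, whose coefficient of $\log\frac1\eps$ is optimal when $\eps_1=\eps_2=\sqrt\delta=\eps$. Our converse concerns one family of states, and it does not show that the region is optimal for every state. We have also not addressed whether Lemma \ref{lem:polar} shortens the proof of the separately smoothed bounds in \cite{Sen24}.

\appendix

\section{From random pure inputs to an entangled input}
\label{app:design}

This appendix is used only for the converse. It relies on the standard inversion formula for families satisfying \eqref{eq:design}; see \cite{Sco06,HKP20}.

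\begin{proof}[Proof of Lemma \ref{lem:design}]
Let $O$ be a Hermitian operator on $XG$ with $\|O\|\le1$. Define operators on $G$ by
$$O_x=(d+1)\bra{\bar\phi_x}O\ket{\bar\phi_x}-\Tr_XO.$$
Then $\|O_x\|\le2d+1$. By \eqref{eq:design},
\begin{gather*}
\E_xO_x=\frac1d\Tr_XO,\qquad d\,\E_x\ketbra{\bar\phi_x}\otimes O_x=O,\\
\E_xO_x^2=\frac{d+1}d\Tr_X(O^2)-\frac1d(\Tr_XO)^2\preceq(d+1)\id.
\end{gather*}
Every $u_x$ has the marginal $\rho_G$, so $\E_x\|O_xu_x\|^2\le d+1$. Put $e_x=V_xv[x]-u_x$. The first two identities and the Cauchy-Schwarz inequality give
\begin{align*}
\Tr\big(O(v_{XG}-\pi_X\otimes\rho_G)\big)&=\E_x\big(\bra{u_x+e_x}O_x\ket{u_x+e_x}-\bra{u_x}O_x\ket{u_x}\big)\\
&=\E_x\big(2\,\mathrm{Re}\bra{e_x}O_x\ket{u_x}+\bra{e_x}O_x\ket{e_x}\big)\\
&\le2\sqrt{d+1}\,\eta+(2d+1)\eta^2.
\end{align*}
Maximizing over $O$ gives the bound on the trace norm.
\end{proof}

\end{document}
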